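# Decentralized Bayesian Learning with Mismatched Posterior Families

Claude

*Autonomous unpublished manuscript*

## Abstract

In the decentralized learning rule of Lalitha et al., each agent projects its posterior onto a tractable family before pooling with its neighbors. We ask whether the agents must use the same family. For strongly log-concave location–scale families, we attach to the network a number $\lambda$, the factor by which posterior widths change per round in the absence of data. If $\lambda\neq1$, then for almost every true parameter the network learns with probability zero, in every model whose log-likelihood has bounded curvature. A single agent whose family is arbitrarily close to Gaussian can have this effect on any otherwise Gaussian network. In scalar regression, $\lambda<1$ makes all agents certain of the same wrong value exponentially fast. We also treat a common family with monotone curvature. It learns on every network exactly when its curvature does not increase in the tails, and we compute its rate of convergence, which can be polynomially slower than $n^{-1/2}$.

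## 1 Introduction

A device that shares a Bayesian posterior with its peers must first reduce it to a few numbers. The rule of Lalitha, Wang, Kilinc, Lu, Javidi and Koushanfar [1] does so by a Kullback–Leibler (KL) projection onto a family $\mathcal Q$, after which neighbors pool their posteriors geometrically. The convergence theorem in [1] lets $\mathcal Q$ contain all distributions, and the experiments take $\mathcal Q$ to be Gaussian. Both choices have two features that a network without a coordinator cannot take for granted. (i) *Common family:* all devices use the same approximation. (ii) *Closure under pooling:* a geometric average of members of the family is again a member.

One might expect neither feature to matter, provided that each family approximates a posterior reasonably well. However, in round $n$ the data change the width of a posterior by a relative amount of order $1/n$, whereas conversion between two families can change it by a fixed factor. The width determines how strongly an agent responds to new data, so this error affects what is learned.

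**Contributions:** (i) We define a scale multiplier $\lambda$ from the families and the graph, and prove that $\lambda=1$ is necessary for learning, for every dimension and batch size. (ii) We give a criterion for the sign of $\lambda-1$. For two families the sign does not depend on the graph. (iii) We prove exponentially fast convergence to a wrong value in scalar regression when $\lambda<1$. (iv) For a common family that need not be closed under pooling, which is the rule of [1] unchanged, we prove a convergence theorem with its exact rate, and a converse. In particular, two families can each learn on every network while every mixture of them fails.

**Related Work:** Without projection, convergence of geometric pooling is known for finite [2] and more general [3] parameter sets. Wu and Uribe [4] prove consistency, contraction rates and Bernstein–von Mises theorems for it. Paritosh, Atanasov and Martínez [5] derive distributed variational updates for a common Gaussian family. With one agent the rule is streaming variational Bayes [6], for which Lee, Choi and Chae [7] show that Gaussian projection errors are negligible when batches are large enough. Liu and Ihler [8] quantify the information lost in one round of KL averaging in curved families. To our knowledge, the long-run behavior of the rule has not been determined for different families or for non-Gaussian location–scale families.

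Nielsen [9] studies a single projection between location–scale families. Turner and Sahani [10] observed that a variational approximation can be wider as well as narrower than its target. The entropy identity in Section 4.2 parallels one of Margossian and Saul [11] for factorized Gaussians. Our proofs use standard ideas from nonlinear Perron–Frobenius theory [12], Le Cam's principle that superefficiency is confined to null sets [13], and stochastic approximation [14].

**Notation:** For $u\in\mathbb R^N$, let $|u|=\max_i|u_i|$ and $\operatorname{osc}u=\max_iu_i-\min_iu_i$. Vector and matrix inequalities are entrywise. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 2 Problem Formulation

**The Model:** There are $N$ agents and an unknown $\theta^*\in\mathbb R^d$. In each round, agent $i$ receives a batch of inputs $X$, whose law does not depend on $\theta^*$, and labels $Y\sim\ell_i(\cdot\mid\theta^*,X)$. Batches are independent across agents and i.i.d. across rounds. Let $L_i^{(n)}(\theta)$ be the negative log-likelihood of the batch in round $n$.

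**Example 1 (Scalar Regression).** Let $d=1$, and let agent $i$ observe $\sqrt{h_i}\,\theta^*$ plus standard normal noise. The constants $h_i\ge0$ are not all zero. The derivative of $L_i^{(n)}$ is $h_i(\theta-\theta^*)-\xi_i^{(n)}$, with independent $\xi_i^{(n)}\sim\mathcal N(0,h_i)$. If each agent measures one coordinate of a vector in this way, the rule below splits into copies of this example.

**Definition 1.** A *shape* is an even convex function $V$ such that $e^{-V}$ is a probability density of variance one. Agent $i$ has a shape $V_i$, and $Z_i$ denotes a variable with density $e^{-V_i}$. Its family $\mathcal Q_i$ consists of the laws on $\mathbb R^d$ with independent coordinates, the $k$th distributed as $\mu_k+\sigma_kZ_i$ for some $\mu_k\in\mathbb R$ and $\sigma_k>0$.

**The Communication Network:** Agent $i$ gives weight $W_{ij}$ to agent $j$, where $W$ is a stochastic matrix. A pair $(i,j)$ with $W_{ij}>0$ is an edge.

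### 2.1 Decentralized Learning Rule

Fix arbitrary $\pi_i^{(0)}\in\mathcal Q_i$. In round $n$, agent $i$ takes three steps.

1. **Pooling:** form $q_i\propto\prod_j(\pi_j^{(n-1)})^{W_{ij}}$.
2. **Bayesian update:** form $b_i\propto q_i\exp(-L_i^{(n)})$.
3. **Projection:** choose $\pi_i^{(n)}\in\mathcal Q_i$ minimizing $D_{\rm KL}(\pi\|b_i)$, and transmit it.

This is the rule of [1] with $\mathcal Q_i$ in place of $\mathcal Q$. Equivalently,

$$\pi_i^{(n)}\in\operatorname*{argmin}_{\pi\in\mathcal Q_i}\ \sum_jW_{ij}D_{\rm KL}(\pi\|\pi_j^{(n-1)})+\mathbb E_\pi L_i^{(n)}.\tag{1}$$

Ties are broken by any fixed measurable rule. Let $\mu_i^{(n)},\sigma_i^{(n)}$ be the location and scale vectors of $\pi_i^{(n)}$.

**Definition 2.** The network *learns* on a sample path if $\mu_i^{(n)}\to\theta^*$ and $\sigma_i^{(n)}\to0$ for every $i$.

**Remark 1 (The Rule without Data).** Put $G_{ij}(r)=\mathbb E[rZ_iV_j'(rZ_i)]$. If there are no data and all locations agree, the scales $\sigma\in(0,\infty)^N$ of one coordinate are updated to $T(\sigma)$, where

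$$\sum_jW_{ij}\,G_{ij}\big(T_i(\sigma)/\sigma_j\big)=1.\tag{2}$$

Define $\rho_{ij}$ by $G_{ij}(\rho_{ij})=1$. It is the standard deviation of the projection of $e^{-V_j}$ onto agent $i$'s family, and equals one if $V_i=V_j$. The *gain* of a directed cycle is the product of $\rho_{ij}$ over its edges.

## 3 Analytic Results: Learning and Rate of Convergence

**Assumption 1.** $W$ is irreducible and has positive diagonal. Its stationary distribution is denoted by $v$.

**Assumption 2.** Each $V_i$ is $C^2$, with $\kappa\le V_i''\le1/\kappa$ for some $\kappa>0$.

**Assumption 3.** Each $L_i^{(n)}$ is $C^2$ and bounded below, with $\|\nabla^2L_i^{(n)}\|\le\Lambda$ for a constant $\Lambda$. For every $\theta^*$, the vector $\nabla L_i^{(n)}(\theta^*)$ is integrable.

These assumptions are in force throughout. Assumption 1 is the network model of [1]. Assumption 3 covers linear and softmax regression with bounded features, and does not require convexity. The objective in (1) is continuous and coercive in $(\mu,\log\sigma)$, so minimizers exist.

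**Proposition 1.** *There is a number $\lambda>0$, the scale multiplier, such that for all $i$, $n$ and $\sigma$,*

$$c\lambda^n\min_j\sigma_j\le T^n(\sigma)_i\le C\lambda^n\max_j\sigma_j.$$

*If every cycle has gain at most one, then $\lambda\le1$, strictly if some gain is below one. The same holds with the inequalities reversed. If exactly two shapes occur and $V_i\ne V_j$, then $\lambda-1$ has the sign of $\rho_{ij}\rho_{ji}-1$.*

**Theorem 1.** *If $\lambda\ne1$, then for Lebesgue-almost every $\theta^*$ the network learns with probability zero.*

The exceptional set can be nonempty. If $\lambda<1$, the data are uninformative and all priors are centered at $\theta^*$, the posteriors contract to $\theta^*$.

**Theorem 2.** *In Example 1, suppose $\lambda<1$. Almost surely, all scales tend to zero and all locations tend to a common limit $\mu_\infty$, exponentially fast. For almost every $\theta^*$, we have $\mu_\infty\ne\theta^*$ almost surely.*

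Now let all agents have the same shape $V$, so that $\lambda=1$. Assume that $V$ is $C^5$ with bounded derivatives of orders two to five. For $Z\sim e^{-V}$, put

$$J=\mathbb EV''(Z),\qquad S=1+\mathbb E[Z^2V''(Z)],\qquad \chi=-\mathbb E[ZV'''(Z)].$$

In Example 1, put $\bar h=\sum_iv_ih_i$ and $\omega=\sum_iv_i^2h_i/\bar h\in(0,1]$.

**Theorem 3.** *Consider Example 1 with this common shape and any $\theta^*$.*

*(a) Suppose $V''$ is nonincreasing on $[0,\infty)$. Then the network learns almost surely. The number*

$$\gamma=\frac{SJ}{2J^2-(2-\omega)\chi}\tag{3}$$

*is positive, and $n(\sigma_i^{(n)})^2\to J\gamma/\bar h$ almost surely. If $\gamma<1/2$, then $n^\gamma(\mu_i^{(n)}-\theta^*)$ converges almost surely to a nonzero limit. If $\gamma>1/2$, then*

$$\sqrt n\,(\mu_i^{(n)}-\theta^*)\Rightarrow\mathcal N\Big(0,\frac{\gamma^2}{2\gamma-1}\cdot\frac{\omega}{\bar h}\Big).$$

*(b) Suppose $V''$ is nondecreasing on $[0,\infty)$ and not constant. Then $b=\lim_{x\to\infty}V''(x)>1$. If $N=2$, $h_1,h_2>0$ and $W_{12}=W_{21}=w$ with $(1-2w)\sqrt b>1$, the network fails to learn with positive probability.*

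The proofs are in the supplementary material.

**Remark 2.** For Gaussians, $J=1$, $S=2$ and $\chi=0$, so $\gamma=1$ on every network. For other shapes, disagreement about the location changes the projected width. In (a) it widens the posterior, and the network enters the exponent through $\omega$. In (b) it narrows the posterior, and on a slowly mixing network the widths can shrink faster than the disagreement.

## 4 Examples

### 4.1 One Non-Gaussian Agent

Let $N\ge2$, let one agent have shape $V$, and let the others be Gaussian. Projecting a Gaussian onto any shape preserves its variance. By Proposition 1, $1-\lambda$ therefore has the sign of $\mathbb E[gV'(g)]-1$, where $g$ is standard normal.

Take an even, smooth, compactly supported $f\not\equiv0$ with $\mathbb Ef(g)=\mathbb E[g^2f(g)]=0$. The density proportional to $\exp(-x^2/2-\epsilon f(x))$ has variance

$$s^2=1+\tfrac12\epsilon^2\,\mathbb E[(g^2-1)f(g)^2]+O(\epsilon^3).$$

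Rescale it to obtain a shape $V$. Since $\mathbb E[gf'(g)]=\mathbb E[(g^2-1)f(g)]=0$,

$$\mathbb E[gV'(g)]=s^2+\epsilon\,\mathbb E[sgf'(sg)]=s^2+O(\epsilon^3).$$

For small $\epsilon\ne0$, we get $\lambda<1$ if $f$ is supported in $\{|x|>1\}$, and $\lambda>1$ if it is supported in $(-1,1)$. Theorem 1 applies in both cases. Thus an arbitrarily small change in one agent's family prevents learning, however little weight that agent receives.

### 4.2 Power Shapes

Let $V_j(x)=c_j|x|^{p_j}+\text{const}$ with $p_j\in[1,2]$, and let $H_j$ be the entropy of $Z_j$. The identity $G_{ij}(\rho_{ij})=G_{jj}(1)$ says that $\mathbb EV_j(\rho_{ij}Z_i)=H_j$. Hence

$$\log\rho_{ij}=H_j-H_i-D_{\rm KL}(\rho_{ij}Z_i\,\|\,Z_j).$$

The entropies cancel around a cycle, so its log gain is minus the sum of its projection errors. Every cycle containing two exponents therefore has gain below one. For example, a round trip between the Gaussian and Laplace families multiplies the variance by $\pi/4$.

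To meet Assumption 2, let $V_{p,\epsilon}$ be the shape obtained by rescaling the density proportional to $\exp(-(x^2+\epsilon^2)^{p/2}-\epsilon x^2/2)$. Differentiation shows that it satisfies the hypotheses of Theorem 3(a). By dominated convergence, the factors $\rho_{ij}$ tend to those above as $\epsilon\to0$. Closed walks on a finite set of exponents decompose into simple cycles, of which there are finitely many. We obtain the following.

**Corollary 1.** *Fix a finite set of exponents in $[1,2]$, and then a sufficiently small $\epsilon>0$. In Example 1, on any network, let agent $i$ use $V_{p_i,\epsilon}$ with $p_i$ in this set. For almost every $\theta^*$, the probability of learning is one if all $p_i$ are equal, and zero otherwise.*

For the common shape $V_{1,\epsilon}$, we have $(J,S,\chi)\to(2,1,2)$ as $\epsilon\to0$, so $\gamma\to1/(2+\omega)$. If $W$ is doubly stochastic, this limit is $N/(2N+1)$. The error exponent is thus close to $1/3$ for one agent and $2/5$ for two. The reported width has order $n^{-1/2}$, so central credible intervals of any fixed level eventually exclude $\theta^*$ forever.

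## 5 Conclusion

Agents cannot choose their posterior families independently. Learning requires the exact balance $\lambda=1$, which one agent can break by an arbitrarily small change. A common family guarantees this balance, but its tails still affect whether and how fast the network learns. We have not determined what happens when different shapes give exactly $\lambda=1$. The unsmoothed Laplace family also lies outside our convergence proofs.

## Supplementary Material

We repeatedly use Lévy's zero–one law: the conditional probability of an event given the first $n$ rounds tends almost surely to its indicator.

### A Proof of Proposition 1

The function $G_{ij}$ is strictly increasing, with $\kappa r^2\le G_{ij}(r)\le r^2/\kappa$. Thus $T$ is well defined, order preserving and homogeneous of degree one. Also, $T_i$ is strictly increasing in $\sigma_j$ when $W_{ij}>0$.

With $\tau_j=\sigma_j^{-2}$, equation (2) gives $T_i(\sigma)^{-2}\asymp(W\tau)_i$. Since $W^N$ is positive, the entries of $T^n(\mathbf 1)$ are comparable, uniformly in $n$. Their maximum is submultiplicative in $n$ and their minimum is supermultiplicative. Fekete's lemma gives $\lambda$ such that $\lambda^n$ lies between them. The stated bounds follow by monotonicity and homogeneity.

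Suppose all gains are at most one. Let $\sigma_i$ be the largest product of factors $\rho$ along a walk from $i$ to agent 1. It is finite, and $\sigma_i\ge\rho_{ij}\sigma_j$ on every edge. Hence $T(\sigma)\le\sigma$ and $\lambda\le1$. If some gain is below one, some edge inequality is strict, so $T_i(\sigma)<\sigma_i$ for some $i$. Strict monotonicity gives $T^{N+1}(\sigma)<\sigma$ in every entry, so $\lambda<1$. The reverse case uses the smallest product.

With two shapes, every gain is a nonnegative integer power of $\rho_{ij}\rho_{ji}$. By irreducibility some cycle has a positive power. ∎

### B The Rule on Locations and Scales

Fix a coordinate $k$ and a round. Write $\mu_j,\sigma_j$ for agent $j$'s location and scale in that coordinate, and mark updated values by primes. Put

$$\tau_j=\sigma_j^{-2},\quad s=\max_j\sigma_j,\quad R=\operatorname{osc}\mu,\quad a_{ij}=\frac{\mu_i'-\mu_j}{\sigma_j},\quad r_{ij}=\frac{\sigma_i'}{\sigma_j},$$

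$$A_{ij}(a,r)=\int_0^1\mathbb EV_j''(ua+rZ_i)\,du,\qquad\Gamma_{ij}(a,r)=\mathbb E[rZ_iV_j'(a+rZ_i)].$$

By symmetry, $\mathbb EV_j'(a+rZ_i)=aA_{ij}(a,r)$. Since $Z_i$ has mean zero and variance one, $\mathbb E[Z_if(Z_i)]$ lies between $\inf f'$ and $\sup f'$. Thus $A_{ij}$ and $\Gamma_{ij}/r^2$ lie in $[\kappa,1/\kappa]$. Moreover, $|\Gamma_{ij}(a,r)-G_{ij}(r)|\le r|a|/\kappa$.

The first-order conditions for (1) are

$$\sum_jW_{ij}\tau_jA_{ij}(a_{ij},r_{ij})(\mu_i'-\mu_j)=-g_i,\tag{4}$$

$$\sum_jW_{ij}\Gamma_{ij}(a_{ij},r_{ij})+h_i/\tau_i'=1.\tag{5}$$

Here $g_i=\mathbb E\,\partial_kL_i(\theta)$ and $h_i=\tau_i'\,\mathbb E[(\theta_k-\mu_i')\partial_kL_i(\theta)]$, with $\theta$ drawn from the updated posterior. Conditioning on the other coordinates gives $|h_i|\le\Lambda$. In Example 1, this $h_i$ is the constant defined there. Equations (4) and (5) also justify Remark 1.

Multiplying (5) by $\tau_i'$ gives

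$$\kappa W\tau+h\le\tau'\le\kappa^{-1}W\tau+h.$$

For a fixed large $K_0$, call a step *regular* if $s\le K_0$ and $K_0^{-1}W\tau\le\tau'\le K_0W\tau$. Every step with $s$ sufficiently small is regular. In Example 1, $h\ge0$ and $h\ne0$ give $\tau\ge c\mathbf 1$ after $N$ rounds, so all later steps are regular.

Consider a regular step preceded by $N$ regular steps. Since $W^N$ is positive, all $\tau_j$ and $\tau_i'$ are comparable to $s^{-2}$. Equation (4) becomes

$$\mu_i'=(P\mu)_i-\eta_ig_i,\qquad P\text{ stochastic},\quad P\ge cW,\quad\eta_i\asymp s^2.\tag{6}$$

A product of $N$ such matrices has all entries at least $c$. A product of $m$ of them therefore multiplies oscillations by at most $C\alpha^m$, where $C$ and $\alpha<1$ do not depend on $m$.

We group the steps into blocks of a fixed large length $m>N$. A superscript $+$ denotes the value at the end of a block, and $F$ is the maximum of $|g_i|+|h_i|$ over its steps and agents.

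**Lemma 1.** *For a block of regular steps preceded by $N$ regular steps,*

$$R^+\le R/4+Cs^2F,\qquad s^+\asymp s.\tag{7}$$

*There is $\epsilon>0$ such that $R+s^2F\le\epsilon s$ implies $s^+\le s/2$ if $\lambda<1$, and $s^+\ge2s$ if $\lambda>1$. If $\lambda<1$, there is $c_0>0$ such that $D=R+c_0s$ always satisfies*

$$D^+\le D/2+Cs^2F.\tag{8}$$

*If $h\ge0$, the term $|h_i|$ may be omitted from $F$ in (7) and (8).*

*Proof.* Equation (7) follows from (6) for large $m$. Take $m$ also so large that $T^m(\sigma)\le(s/4)\mathbf 1$ if $\lambda<1$, and $T^m(\sigma)\ge4s\mathbf 1$ if $\lambda>1$.

If $R+s^2F\le\epsilon s$, then $|a_{ij}|$ and $|h_i|/\tau_i'$ are $O(\epsilon)$ throughout the block. By (5), $\sum_jW_{ij}G_{ij}(r_{ij})=1+O(\epsilon)$. Convexity of $V_j$ gives $G_{ij}(ur)\ge uG_{ij}(r)$ for $u\ge1$, so $\sigma_i'=(1+O(\epsilon))T_i(\sigma)$. Iterating $m$ times and taking $\epsilon$ small proves the second claim.

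For $\lambda<1$, that claim and $s^+\le Cs$ give $s^+\le s/2+C(R+s^2F)$ in all cases. Adding a small multiple of this inequality to (7) gives (8). Finally, a nonnegative $h_i$ can be dropped from (5) when bounding $\sigma_i'$ from above. ∎

### C Proof of Theorem 1

Index the blocks by $l$, and let $\zeta_l$ be the largest $\|\nabla L_i^{(n)}(\theta^*)\|$ in block $l$. These variables are i.i.d. and integrable. On the learning event, all late steps are regular and $F_l\le C_1+\zeta_l$ for a constant $C_1$.

On that event, any nonnegative sequence satisfying

$$u_{l+1}\le u_l(1/2+Cs_lF_l)\quad\text{for all large }l\tag{9}$$

decays exponentially, almost surely. Indeed, $\log(1/2+x)\le-\log2+2x$, and the averages of $s_lF_l$ tend to zero by the strong law and $s_l\to0$. We show that $R$ and $s$ decay exponentially in each coordinate.

*Case $\lambda<1$.* By (8), $D_l$ satisfies (9).

*Case $\lambda>1$.* Call block $l$ *aligned* if $R_l\le\epsilon s_l/2$, and *quiet* if $s_l\zeta_l\le\epsilon'$. Choose $\epsilon'$ small, and then $\bar s$ small. Let $\mathcal E_L$ be the event that the network learns and that, from block $L-1$ on, all scales are at most $\bar s$ and all locations are within distance one of $\theta^*$. These events exhaust the learning event.

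On $\mathcal E_L$, an aligned quiet block $l\ge L$ has $s_lF_l\le C_1\bar s+\epsilon'$. By Lemma 1, $s_{l+1}\ge2s_l$ and block $l+1$ is aligned. Doubling cannot continue forever. Hence an aligned block starts a possibly empty run of doublings that stays below $\bar s$ and ends at a block that is not quiet.

Given the past, block $j$ fails to be quiet with probability at most $s_j\mathbb E\zeta/\epsilon'$. The scales along such a run sum to at most $2\bar s$. So at the start of an aligned block $l\ge L$, the conditional probability of $\mathcal E_L$ is at most $2\bar s\,\mathbb E\zeta/\epsilon'\le1/2$.

By Lévy's law, only finitely many blocks are aligned on $\mathcal E_L$. Eventually $s_l<2R_l/\epsilon$, and then $R_l$ satisfies (9) by (7). Both $R_l$ and $s_l$ decay exponentially.

In both cases, (6) and $F_l=O(l)$ show that the increments of the locations decay exponentially. Learning therefore implies, almost surely, that $\|\mu_1^{(n)}-\theta^*\|\le1/n$ for all large $n$. The next lemma completes the proof. ∎

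**Lemma 2** (after Le Cam [13])**.** *Let $\hat\theta_n$ be any estimator based on the first $n$ rounds. For almost every $\theta$,*

$$\mathsf P_\theta\big(\|\hat\theta_n-\theta\|\le1/n\text{ for all large }n\big)=0.$$

*Proof.* The function $u\mapsto\mathbb E_\theta[L_i(\theta+u)-L_i(\theta)]$ is minimized at zero and has Hessian bounded by $\Lambda$. By Pinsker's inequality, the laws of $n$ rounds under $\theta$ and $\theta+u$ are within $C\sqrt n\|u\|$ in total variation.

Let $p_n(\theta)=\mathsf P_\theta(\|\hat\theta_n-\theta\|\le1/n)$, and fix a unit vector $u$ and an integer $k$. The balls of radius $1/n$ about the points $\theta+3ju/n$ are disjoint, so

$$\sum_{j=1}^kp_n(\theta+3ju/n)\le1+Ck^2/\sqrt n.$$

Integrating over the ball $B_{K+1}$ gives $\limsup_n\int_{B_K}p_n\le\operatorname{vol}(B_{K+1})/k$. Since $k$ is arbitrary, the integral tends to zero. By Fatou's lemma, $\liminf_np_n=0$ almost everywhere, and this bounds the probability in the statement. ∎

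### D Proof of Theorem 2

In Example 1 we discard the first $2N$ rounds. Put $e=\mu-\theta^*\mathbf 1$ and $E=|e|$. Now $g_i=h_ie_i'-\xi_i$, so (6) reads

$$e_i'=\frac{(Pe)_i+\eta_i\xi_i}{1+\eta_ih_i}.$$

In the first step of a block, an agent with $h_i>0$ contracts by a factor at most $1-cs^2$. The remaining steps pass a fixed share of this contraction to every agent. Hence

$$E^+\le(1-cs^2)E+Cs^2\zeta,\tag{10}$$

and (7) and (8) hold with $F\le C(E+\zeta)$.

On $\{\sum_ls_l^2<\infty\}$, the series $\sum_ls_l^2\zeta_l$ converges almost surely, so $E_l$ is bounded. The argument for (9) applies to $D_l$. With (6), it gives exponential convergence to a common limit. Lemma 2 then shows that this limit differs from $\theta^*$ almost surely, for almost every $\theta^*$.

It remains to exclude $\sum_ls_l^2=\infty$. For large $K$, (10) gives $E$ a conditional drift of at most $-s^2$ while $E>K$. By supermartingale convergence, $\sum_ls_l^2=\infty$ forces $E_l\le K$ infinitely often.

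Start from such a block and relabel it 0. For a large integer $k$, consider the event that $\zeta_l\le1/k$ for $l<k$ and $\zeta_{k+j}\le1+j$ for $j\ge0$. It has a fixed positive probability. On it, (10) gives $E_l\le C$ for $l\le k$ and $\sum_{l<k}s_l^2E_l\le C$. Summing (8) gives $\sum_{l<k}D_l\le C$, with constants independent of $k$. Thus $D_l\le C/k$ for some $l<k$.

For $k$ large, induction using (8), (10) and $\zeta_{l+j}\le1+j$ gives

$$D_{l+j}\le(3/4)^jD_l,\qquad E_{l+j}\le E_l+1\qquad(j\ge0).$$

So the conditional probability of $\sum_ls_l^2<\infty$ is bounded below whenever $E_l\le K$. Lévy's law shows that $\sum_ls_l^2=\infty$ has probability zero. ∎

### E Proof of Theorem 3

We keep the notation of Section D. Inequalities (7) and (10) do not depend on $\lambda$. We drop the indices on $A,\Gamma,G$.

We have $G(1)=1$ and $dG/d(r^2)\in[\kappa,1/\kappa]$. Write $G(r_{ij})-1=\beta_{ij}(\tau_j/\tau_i'-1)$ with $\beta_{ij}\in[\kappa,1/\kappa]$. Then (5) becomes

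$$\tau_i'=(\tilde P\tau)_i+k_i\Big[h_i-\tau_i'\sum_jW_{ij}\big(G(r_{ij})-\Gamma(a_{ij},r_{ij})\big)\Big],\tag{11}$$

where $k_i=(\sum_jW_{ij}\beta_{ij})^{-1}\in[\kappa,1/\kappa]$, and $\tilde P_{ij}=k_iW_{ij}\beta_{ij}$ defines a stochastic matrix with $\tilde P\ge cW$. By symmetry of $Z$,

$$\Gamma(a,r)=\mathbb E\Big[\frac{r|Z|}2\int_{a-r|Z|}^{a+r|Z|}V''(x)\,dx\Big].$$

Hence $\Gamma\le G$ in case (a) and $\Gamma\ge G$ in case (b).

Integration by parts and Cauchy–Schwarz give $J=\mathbb E[V'(Z)^2]\ge(\mathbb E[ZV'(Z)])^2=1$. Integration by parts also gives $\chi=J-\mathbb E[ZV'(Z)V''(Z)]<J$. In case (a), $\chi\ge0$, and the denominator of (3) is positive.

#### Part (a)

Put $t=v^\top\tau$ and $Y=tR$. By (11), $\max_i\tau_i$ increases by at most $C$ per step. In particular, $\sum_ls_l^2=\infty$. Steps 1–4 prove that $\liminf_nt_n/n>0$ almost surely.

**Step 1: A recurrent set.** We have $t^+\le Cmt$ with $C$ independent of $m$. Since $m\alpha^m\to0$, a sufficiently large block length gives

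$$Y^+\le Y/2+C(E+\zeta).\tag{12}$$

By (7) and (10), for small $c_1$ the conditional drift of $E+c_1R$ is at most $s^2(C-c(E+Y))$. As in Section D, there is $K$ such that $E+Y\le K$ at infinitely many block times, almost surely.

**Step 2: Expansion of the rule.** Suppose $E+Y\le K$ at time $n_0$. Work on an interval starting there on which $\delta n\le t_n\le Cn$ and the incoming noise satisfies $|\xi^{(n)}|\le\log n$. The symbol $\tilde O$ hides powers of $\log n$ and constants depending on $\delta$ and $K$, but not on $n_0$.

Equations (10) and (6) give $E=\tilde O(1)$ and $e_i'-e_j=\tilde O(1/n)$. Since $\Gamma$ is even in $a$, we have $G-\Gamma=O(a^2)$. Thus (11) gives $\tau'=\tilde P\tau+\tilde O(1)$. It follows that $\operatorname{osc}\tau=\tilde O(1)$ from time $n_1=n_0+\lceil\log^2n_0\rceil$ on.

Taylor's formula gives

$$A=J+O(a^2+|r-1|),\qquad\Gamma=1+\tfrac S2(r^2-1)-\tfrac\chi2a^2+O\big((r-1)^2+a^4\big).$$

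Put $x=v^\top e$ and $w_n=(\xi^{(n+1)}-x_nh)/J$. For $n\ge n_1$, substitution in (4) and (5) yields

$$e'=We+w/t+\tilde O(n^{-2}),$$

$$\tau_i'=(W\tau)_i+\frac1S\Big[2h_i-\chi\sum_jW_{ij}t^2(e_i'-e_j)^2\Big]+\tilde O(n^{-1}).$$

Let $\Pi=I-\mathbf 1v^\top$, $y=t\Pi e$, $\bar\xi=v^\top\xi$ and $\|u\|_v^2=\sum_iv_iu_i^2$. Then

$$x_{n+1}=x_n+\frac{\bar\xi_{n+1}-\bar hx_n}{Jt_n}+\tilde O(n^{-2}),\qquad y_{n+1}=Wy_n+\Pi w_n+\tilde O(n^{-1}),\tag{13}$$

$$t_{n+1}=t_n+\frac{2\bar h-\chi Q_n}S+\tilde O(n^{-1}),\qquad Q_n=\|y_n\|_v^2-\|Wy_n\|_v^2+\|w_n\|_v^2.\tag{14}$$

Define $w_n^\circ=\xi^{(n+1)}/J$ and $y_{n+1}^\circ=Wy_n^\circ+\Pi w_n^\circ$, with $y_{n_0}^\circ=0$. Define $Q_n^\circ$ from these as in (14). By Jensen's inequality, $Q$ is a positive semidefinite form in $(y,w)$, so $\sqrt Q$ is a seminorm. Powers of $W$ decay geometrically on the range of $\Pi$. Therefore

$$\big|\sqrt{Q_n}-\sqrt{Q_n^\circ}\big|\le C\sqrt{X_n}+\tilde O(\alpha^{n-n_1}+n^{-1}),\qquad X_n=\sum_{k=n_1}^n\alpha^{n-k}x_k^2.\tag{15}$$

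In the stationary limit, $\mathbb E\|y^\circ\|_v^2-\mathbb E\|Wy^\circ\|_v^2=\mathbb E\|\Pi w^\circ\|_v^2$. So $\mathbb EQ_n^\circ$ converges geometrically to

$$q=2\,\mathbb E\|w^\circ\|_v^2-\mathbb E(v^\top w^\circ)^2=(2-\omega)\bar h/J^2<2\bar h/J.$$

In particular, $\chi q<2\bar h$. The variables $Q_n^\circ$ are quadratic forms in a stable Gaussian autoregression, so their covariances decay geometrically. By the Rademacher–Menshov maximal inequality, the sum of the first $j$ terms of $Q_n^\circ-q$ is almost surely $O(j^{0.6})$.

**Step 3: Starting with large $t$.** Restart the Markov chain at a state with $E+Y\le K$, and label the starting time $n_0=\lceil t\rceil$. Let $\nu$ be the first $n>n_0$ with $t_n<\delta n$ or $|\xi^{(n)}|>\log n$. We choose $\delta$ small and then $n_0$ large. Constants $c,C$ in this step do not depend on $\delta$.

With probability tending to one as $n_0\to\infty$, the following hold for all $n>n_0$:

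$$|\xi^{(n)}|\le\log n,\qquad\Big|\sum_{k=n_0}^n(Q_k^\circ-q)\Big|\le n^{2/3},\qquad\Big|\sum_{n_1\le k<n\wedge\nu}\frac{x_k\bar\xi_{k+1}}{t_k}\Big|\le1.$$

The last bound follows from Doob's inequality, since the martingale has variance $\tilde O(1/n_0)$. We show that $\nu=\infty$ on this event.

Between $n_0$ and $n_1$, the value $\min_i\tau_i$ falls by at most $\tilde O(1)$ and $E$ grows by at most $\tilde O(1/n_0)$. Hence $\nu>n_1$, $t_{n_1}\ge cn_0$ and $|x_{n_1}|\le K+1$.

Squaring and summing the first equation of (13) gives $\sum_{n_1\le k<\nu}x_k^2/t_k\le C$. Since $1/t_{k+1}-1/t_k=\tilde O(k^{-2})$, we also have $\sum_{n_1\le k<\nu}X_k/t_k\le C$.

Choose $\eta>0$ with $a_*=(2\bar h-(1+\eta)\chi q)/S>0$. By (15),

$$Q_k\le(1+\eta)Q_k^\circ+CX_k+\tilde O(\alpha^{k-n_1}+k^{-1}).$$

Insert this in (14), and use $\log(t_{k+1}/t_k)=(t_{k+1}-t_k)/t_k+\tilde O(k^{-2})$. Summation by parts shows that sums of $(Q_k^\circ-q)/t_k$ over subintervals are uniformly $o(1)$ as $n_0\to\infty$. We obtain, with $C_2$ independent of $\delta$,

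$$\log\frac{t_n}{t_p}\ge a_*\sum_{k=p}^{n-1}\frac1{t_k}-C_2\qquad(n_1\le p\le n\le\nu).\tag{16}$$

If $\nu<\infty$, then $t_\nu<\delta\nu$, and (16) gives $t_k\le e^{C_2}\delta\nu$ for $n_1\le k\le\nu$. Taking $k=n_1$ shows that $\nu\ge2n_1$ when $\delta$ is small. Taking $p=\lceil\nu/2\rceil$ and $n=\nu$ in (16) then gives

$$\log2\ge\frac{a_*e^{-C_2}}{3\delta}-C_2,$$

which is false for small $\delta$. So there is $t_*$ such that, from any state with $E+Y\le K$ and $t>t_*$, the event $\liminf_nt_n/n>0$ has probability at least $1/2$.

**Step 4: Starting with bounded $t$.** The attainable states with $E+Y\le K$ and $t\le t_*$ lie in a compact set of states with positive scales. From any state in this set, run the rule with zero noise. Then $E\to0$ by (10), and $Y\to0$ by (12). Thus $t(e_i'-e_j)\to0$, and (11) gives $\tau'\ge\tilde P\tau+\kappa h-o(1)$. Hence $t\to\infty$, and the trajectory enters the open set $\{E+Y<K,\ t>t_*\}$.

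The update is continuous in the state and the noise, because (1) is strictly convex in $(\mu,\sigma)$ here. By compactness, the noisy chain enters that open set with probability bounded below. Steps 1 and 3 and Lévy's law now give $\liminf_nt_n/n>0$ almost surely.

**Step 5: Rates.** Step 2 now applies at all large times, with random constants. Put $\gamma_n=n\bar h/(Jt_n)$, which is almost surely bounded above and away from zero. Equation (13) reads

$$x_{n+1}=\Big(1-\frac{\gamma_n}n\Big)x_n+\frac{\gamma_n\bar\xi_{n+1}}{n\bar h}+\tilde O(n^{-2}).\tag{17}$$

We use an elementary consequence of summation by parts. If $z_{n+1}=(1-c_n/n)z_n+b_n$, with $c_n$ bounded, $\liminf c_n>0$ and $\sum b_n$ convergent, then $z_n\to0$.

Martingale convergence lets us apply this to $z_n=n^\beta x_n$. We get $n^\beta x_n\to0$ for every $\beta<\min(\liminf\gamma_n,1/2)$. Since $e_i-x=\tilde O(1/n)$, the network learns. By (14) and (15), there is $\beta'>0$ such that

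$$t_n=n(2\bar h-\chi q)/S+O(n^{1-\beta'}).$$

Thus $\gamma_n=\gamma+O(n^{-\beta'})$ and $n\sigma_i^2\to J\gamma/\bar h$.

Suppose $\gamma>1/2$. Let $x_n^\circ$ solve (17) with $\gamma_n$ replaced by $\gamma$, with no remainder and with $x_1^\circ=0$. The same elementary fact gives $\sqrt n(x_n-x_n^\circ)\to0$. The variable $x_n^\circ$ is centered Gaussian. Since $\operatorname{Var}\bar\xi=\omega\bar h$, we have $n\operatorname{Var}x_n^\circ\to\gamma^2\omega/((2\gamma-1)\bar h)$, as claimed.

Suppose $\gamma<1/2$. Let $\Phi_n$ be the product of $(1-\gamma_k/k)^{-1}$ over those $k<n$ with $\gamma_k/k\le1/2$. Then $\Phi_n/n^\gamma$ has a finite positive limit. By (17) and martingale convergence, $M_n=\Phi_nx_n$ has a limit $M_\infty$. Moreover,

$$\frac{\sqrt n}{\Phi_n}(M_\infty-M_n)=B_n+o_{\mathsf P}(1),\qquad B_n=\frac\gamma{\bar h}\,n^{1/2-\gamma}\sum_{k\ge n}k^{\gamma-1}\bar\xi_{k+1}.$$

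Indeed, the difference consists of a term $\tilde O(n^{-1/2})$ and a martingale tail whose predictable variance tends to zero.

The variable $B_n$ is Gaussian, is independent of $x_n$, and has variance bounded away from zero. For every $\eta>0$ it follows that

$$\mathsf P(M_\infty=0)\le\mathsf P(|B_n+\sqrt nx_n|\le\eta)+o(1)\le C\eta+o(1).$$

So $M_\infty\ne0$ almost surely, which completes part (a).

#### Part (b)

Here $b>J\ge1$. By (11), $\tau'\ge\tilde P\tau+\kappa h$, so $s\to0$ uniformly in the data.

Consider one step with $s|g|\le1$, in the limit $s\to0$ and $R/s\to\infty$. All entries of $P$ in (6) are at least $c$, so every $|a_{ij}|$ tends to infinity. The $r_{ij}$ stay in a compact subset of $(0,\infty)$, so $A$ and $\Gamma/r^2$ tend to $b$. Equations (4) and (5) give

$$\tau_i'=(b+o(1))(W\tau)_i,\qquad\frac{R'}R=\det P+o(1)=\frac{(1-2w)\tau_1\tau_2}{(W\tau)_1(W\tau)_2}+o(1).$$

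Put $U=R\tau_1\tau_2/(\tau_1+\tau_2)^{3/2}\asymp R/s$. Then $U'/U\to(1-2w)\sqrt b>1$. Consequently, whenever $U$ is large, $s$ is small and $s|g|\le1$,

$$U'\ge U,\qquad\tau_1'+\tau_2'\ge(1+c)(\tau_1+\tau_2).\tag{18}$$

Choose a late time $n$. The map $\xi_i\mapsto e_i'$ is continuous and onto $\mathbb R$. So with positive probability, $e_1^{(n)}\in(2,3)$, $e_2^{(n)}\in(4,5)$, and $|\xi^{(n+j)}|\le j$ for all $j\ge1$.

On this event $U$ is large at time $n$. As long as (18) holds and both errors lie in $(1,6)$, the scale $j$ steps later is at most $Cs^{(n)}(1+c)^{-j/2}$, and $|g|\le C(1+j)$. For $n$ large, the hypotheses of (18) therefore persist. By (6), the errors move outside their initial convex hull by at most $C\sum s^2|g|<1$ in total.

By induction both errors stay in $(1,6)$ forever, and the network does not learn. ∎
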